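# On the Asymmetric VPN Problem with Concave Costs and Convex Load Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rothvoß and Sanità showed that the asymmetric Virtual Private Network (VPN) problem with concave costs can be approximated within a constant when the load of each terminal is limited by its own threshold. We prove that a constant factor is still achievable when the loads $a_v$ are also coupled by a budget $\sum_v\psi_v(a_v)\le 1$, where every terminal has its own convex non-decreasing function $\psi_v$ with $\psi_v(0)=0$. For piecewise linear data, a solution of expected cost at most $320\cdot OPT$ can be computed in polynomial time. This covers budgeted uncertainty and, after interpolation, ellipsoidal and large-deviation uncertainty. The solution has a single hub, but it need not be a tree.

We also show that a hub solution of cost at most $2\cdot OPT$ exists for every compact, convex, down-closed set of loads. If the $\psi_v$ are suitably rescaled copies of one function, this gives a tree solution with the same guarantee as in the threshold model.

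## 1 Introduction

In the asymmetric VPN problem, senders and receivers are located in an undirected graph with edge costs. The traffic between them is not known in advance. One has to fix a path for each sender–receiver pair and reserve enough capacity for every traffic matrix that may occur. Reserving $x$ units on edge $e$ costs $c_e f(x)$, where the concave function $f$ models economies of scale.

Which matrices may occur depends only on the *loads*, that is, on the total amount $a_v$ that each terminal $v$ sends or receives. In the model of Fingerhut et al. [1] and Gupta et al. [2] the only constraints are thresholds $a_v\le b_v$, so the loads range over a box. For this model, Rothvoß and Sanità [3] compute a tree solution of expected cost at most $49.84\cdot OPT$.

A box allows all terminals to peak together. It therefore ignores statistical multiplexing, which was one motivation for the hose model [4]. The usual remedy is to add a *budget*
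$$\sum_v \psi_v(a_v)\le 1 ,$$
where the convex function $\psi_v$ measures how unusual a load is for terminal $v$. Standard choices, for nominal loads $\bar a_v$ and deviations $u_v$, are the following.

- *Budgeted uncertainty* [5]: $\psi_v(a)=(a-\bar a_v)^+/(\Gamma u_v)$ and $b_v=\bar a_v+u_v$.
- *Ellipsoidal uncertainty* [6]: $\psi_v(a)=((a-\bar a_v)^+/u_v)^2$.
- *Independent random loads*: $\psi_v$ is a multiple of the upper-tail rate function of the load of $v$, as in the theory of effective bandwidths [7].

This paper extends the constant factor approximation from boxes to all such budgets.

### 1.1 Related Work

The algorithm of [3] reduces the problem, at a loss of 2, to *Single Sink Buy-At-Bulk* (SSBB). The first constant ratio for SSBB is due to Guha et al. [8], and the factor 49.84 comes from the 24.92-approximation of Grandoni and Italiano [9]. Grandoni and Rothvoß [10] lowered the SSBB ratio to 20.41, which gives 40.82 for concave VPN; see also the journal version [11]. The symmetric problem with concave costs was studied by Fiorini et al. [12]. All these VPN results concern boxes.

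For an arbitrary convex set of traffic matrices, tree embeddings give an $O(\log n)$-approximation [13,14,15]. Olver and Shepherd [16] showed that this general problem is hard to approximate within polylogarithmic factors. Goyal et al. [15] raised the question of a constant factor for well-described polytopes with a single sink. For general budgets we know of no earlier guarantee better than $O(\log n)$, even with one receiver and linear costs.

Our construction starts from the light approximate shortest-path trees of Khuller et al. [17]. Using one such tree per cable type is a known technique for SSBB; see Goel and Post [18]. The closest work to our routing step is that of Gupta et al. [19]. In an online setting, they route each terminal on a path that approximates its distance to every set of a nested family, using spanners and losing logarithmic factors. Nested sets, shallow-light trees and links at a limited number of distance scales also occur in the spanners of Gitlitz et al. [20].

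### 1.2 Our Contribution

We give an expected 320-approximation for concave VPN under an arbitrary budget, where $f$ and the $\psi_v$ are piecewise linear (Theorem 1). The improvement over [3] lies in the class of instances. We do not lower the ratio for boxes, and for general budgets our solution need not be a tree.

Two steps of [3] fail once a budget is present. First, the capacity of an edge is no longer the weight of a vertex cover, so Kőnig's theorem does not apply. We keep the random pair of hubs from [3], draw it according to a maximum traffic matrix, and analyze it with a fractional cover. The loss is still only 2, for every compact, convex, down-closed set of loads (Lemma 3).

Second, the remaining single sink problem is not SSBB. The capacity needed by a set $A$ of terminals is in general not a function of one additive demand. For an ellipsoid it is $\sum_{v\in A}\bar a_v+(\sum_{v\in A}u_v^2)^{1/2}$. We model it by cable types on which every terminal pays its own rate. In SSBB one can discard cables until the common rate decreases geometrically. Here different terminals benefit from different cables, so each path must reach every cable type early.

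Our main technical result (Lemma 1) provides such paths, with constant stretch and constant overhead in cost, for any number of cable types. The idea is to attach *cheap* long links to the trees of *expensive* cable types. The cheaper the link, the more distance scales it can be afforded on.

The trees are built on random samples, and we bound the distances to the samples by the cost-sharing argument of Gupta et al. [21]. Random offsets for geometric sequences are used as in [22].

## 2 Description of the Problem

We now define the problems and the notation used below.

**Concave VPN with a load set.** We are given a connected undirected graph $G=(V,E)$ with costs $c:E\to\mathbb Q_+$, and a concave non-decreasing function $f$ with $f(0)=0$. The set $W$ of *terminals* is the disjoint union of the senders $S$ and the receivers $R$. Each terminal is located at a vertex, and several terminals may share one. Finally, we are given a *load set* $\mathcal A\subseteq\mathbb R_+^W$, which is non-empty, compact, convex and down-closed.

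For a matrix $D\in\mathbb R_+^{S\times R}$, let $a(D)\in\mathbb R_+^W$ be the vector of its row and column sums. The matrix is *valid* if $a(D)\in\mathcal A$. A solution consists of an $s$–$r$ path $P_{sr}$ for all $s\in S$, $r\in R$, and of capacities $x_e$ with
$$\sum_{(s,r):\,e\in P_{sr}}D_{sr}\le x_e\qquad\text{for all } e\in E\text{ and all valid }D .$$
Its cost is $\sum_e c_ef(x_e)$, and $OPT$ denotes the minimum cost. It is a *tree solution* if the union of its paths is a tree.

**Budget VPN.** This is the case
$$\mathcal A=\Big\{a:\ 0\le a_v\le b_v\ \text{ for all } v\in W,\ \ \sum_{v\in W}\psi_v(a_v)\le1\Big\},$$
where $b_v>0$ and $\psi_v$ is convex and non-decreasing on $[0,b_v]$ with $\psi_v(0)=0$. The functions $\psi_v$ and $f$ are continuous and piecewise linear, and are given by their rational breakpoints. The choice $\psi_v\equiv0$ gives the threshold model.

Other continuous functions can be interpolated at a loss of $1+O(\varepsilon)$. Decrease $b_v$ until $\psi_v(b_v)\le1$. Then interpolate $\psi_v$ at $0$, at $b_v$, and where it takes the values $(1+\varepsilon)^j\varepsilon/|W|$ for $j\ge 0$. The new load set $\mathcal A'$ satisfies $\mathcal A'\subseteq\mathcal A\subseteq(1+2\varepsilon)\mathcal A'$. Similarly, $f$ can be interpolated at $0$ and at powers of $1+\varepsilon$ covering the range $[\nu,K]$ defined below.

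**Hub solutions.** Let $K$ be the maximum of $\sum_{s,r}D_{sr}$ over valid matrices. We assume $K>0$, as the problem is trivial otherwise. For $A\subseteq W$ write $a(A)=\sum_{v\in A}a_v$, and let
$$N(A)=\max_{a\in\mathcal A}a(A),\qquad M(A)=\min\{K,N(A)\},\qquad \nu=\min_{v\in W}M(\{v\}).$$
For Budget VPN these numbers can be computed by linear programming, and $\nu>0$.

A *hub solution* is given by a vertex $h$ and a path $Q_v$ from each terminal $v$ to $h$. Let $A_e=\{v: e\in Q_v\}$. We take any $s$–$r$ path inside $Q_s\cup Q_r$ as $P_{sr}$, and we reserve $x_e=M(A_e)$. This is feasible: every pair that uses $e$ has an end in $A_e$, and the total traffic is at most $K$.

**Single Sink Buy-At-Bulk.** We are given integer demands at the vertices, a root, and a concave non-decreasing function $\hat f$. The task is to send all demands to the root by a flow $x$ minimizing $\sum_ec_e\hat f(x_e)$. Any solution can be converted in polynomial time into one that is supported on a tree and costs no more [12]. We write $\rho_{\rm SSBB}$ for the expected ratio of an algorithm for this problem.

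**Steiner trees and shallow-light trees.** We use two known algorithms.

- Given a set of vertices, one can compute in polynomial time a tree spanning it whose expected cost is at most $1.39$ times the minimum [23].
- Given a rooted graph and $\alpha>1$, one can compute in polynomial time a spanning tree in which all distances to the root are stretched by at most $\alpha$, and whose cost is at most $1+2/(\alpha-1)$ times that of a minimum spanning tree [17].

**Random offsets.** Let $B>1$ and $z_0>0$, let $U$ be uniform in $[0,1)$, and consider the numbers $z_0B^{m+U}$ for $m\in\mathbb Z$. Their logarithms form a uniformly shifted grid. Hence, for fixed $0<z<z'$:

- **(O1)** the smallest of these numbers that is at least $z$ has expectation $z(B-1)/\ln B$;
- **(O2)** the interval $[z,z')$ contains $\log_B(z'/z)$ of them in expectation.

## 3 Approximation Results

Consider an instance of Budget VPN. By contracting edges of cost zero, we may assume $c_e>0$ for all $e$. Let $d$ be the shortest-path metric. We also assume $f(\nu)>0$, since otherwise $f\equiv0$.

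We first define the cable types. For $\lambda>0$ let
$$\beta_v(\lambda)=\max_{0\le a\le b_v}\big(a-\lambda\psi_v(a)\big).$$
This is non-negative and non-increasing in $\lambda$. Draw $U$ uniformly from $[0,1)$ and put $\sigma_i=f(\nu)\,4^{i+U}$. Let $L\ge0$ be the smallest index with $\sigma_L\ge f(K)$. By concavity, $L\le 1+\log_4(K/\nu)$.

For $0\le i<L$ let $\lambda_i$ be the largest number with $f(\lambda_i)=\sigma_i$. Cable $i$ has *fixed cost* $\sigma_i$, and the *rate* of terminal $v$ on it is
$$\delta_i(v)=\frac{f(\lambda_i)}{\lambda_i}\,\beta_v(\lambda_i)\quad(i<L),\qquad \delta_L(v)=0 .$$
Since $f(\lambda)/\lambda$ is non-increasing, the rates are non-increasing in $i$. For $1\le j\le L$ let $w_j(v)=\delta_{j-1}(v)-\delta_j(v)\ge0$, so that $\delta_i(v)=\sum_{j>i}w_j(v)$.

The following subroutine is proved in Section 4.

**Lemma 1.** *Let $X_0\supseteq X_1\supseteq\dots\supseteq X_{L+1}=\{h\}$ be sets of vertices. For $0\le i\le L$ let $T_i$ be a tree in $G$ containing $h$ and $X_i\setminus X_{i+1}$, and let $\sigma_i=4^i\sigma_0>0$. A randomized polynomial time algorithm finds edge sets $E_0,\dots,E_L$ and a walk from each $v\in X_0$ to $h$. Every step of a walk has a label $i$ and uses an edge of $E_i$. Moreover:*

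*(a) $\ \mathbb E\big[\sum_i\sigma_i\,c(E_i)\big]\le12.2\sum_i\sigma_i\,c(T_i)$.*

*(b) For all $v\in X_0$ and all $j$, the steps of the walk of $v$ with label less than $j$ have expected total length at most $15.1\cdot d(v,X_j)$.*

The approximation algorithm is as follows.

**Algorithm 1** (Budget VPN)

1. Draw $U$ and compute the cable types.
2. Let $Y_0=W$. For $1\le j\le L$, put each terminal $v$ into $Y_j$ independently with probability $p_j(v)=\min\{1,2w_j(v)/\sigma_j\}$.
3. For each sender location $h$:
   1. Compute a $1.39$-approximate Steiner tree $T_j$ on $Y_j\cup\{h\}$, for $0\le j\le L$.
   2. Apply Lemma 1, where $X_i$ consists of $h$ and the locations of $Y_i\cup\dots\cup Y_L$.
   3. Shorten the walk of each terminal $v$ to a path $Q_v$.
4. Return the cheapest of these hub solutions.

The output is feasible, as every hub solution is, and the running time is polynomial. To bound the cost, we first show that a cheap hub solution exists. The next two lemmas hold for every load set and every concave non-decreasing $f$ with $f(0)=0$. Fix an optimal solution with paths $P_{sr}$ and capacities $x_e$.

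**Lemma 2.** *For each edge $e$ there is a vector $y\in[0,1]^W$ such that $y_s+y_r\ge1$ whenever $e\in P_{sr}$, and $\langle y,a\rangle\le x_e$ for all $a\in\mathcal A$.*

*Proof.* Let $\mathcal Y$ be the polytope of all $y\in[0,1]^W$ that satisfy the first condition. Fix $a\in\mathcal A$. By LP duality, $\min_{y\in\mathcal Y}\langle y,a\rangle$ equals the largest total of a matrix $D\ge0$ with $a(D)\le a$ that is supported on the pairs using $e$. (The bounds $y\le1$ do not affect the minimum.) Such a matrix is valid because $\mathcal A$ is down-closed, so its total is at most $x_e$. Both $\mathcal Y$ and $\mathcal A$ are compact and convex, and the minimax theorem gives
$$\min_{y\in\mathcal Y}\max_{a\in\mathcal A}\langle y,a\rangle=\max_{a\in\mathcal A}\min_{y\in\mathcal Y}\langle y,a\rangle\le x_e. \qquad\square$$

**Lemma 3.** *There is a hub solution of cost at most $2\cdot OPT$ whose hub is the location of a sender.*

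*Proof.* Let $D^*$ be a valid matrix with total $K$. Choose the pair $(s^*,r^*)$ with probability $D^*_{s^*r^*}/K$, and let the hub be $s^*$. For a receiver $r$ take $Q_r=P_{s^*r}$. For a sender $s$ take as $Q_s$ a path inside $P_{sr^*}\cup P_{s^*r^*}$.

Fix an edge $e$, take $y$ from Lemma 2, and let $t=y_{s^*}+y_{r^*}$. Then
$$\mathbb E[t]=\langle y,a(D^*)\rangle/K\le x_e/K .$$

We claim that $M(A_e)\le x_e+tK$. This is clear if $t\ge1$. If $t<1$, then $e\notin P_{s^*r^*}$. So every receiver $r\in A_e$ has $e\in P_{s^*r}$, and every sender $s\in A_e$ has $e\in P_{sr^*}$. It follows that $y_v\ge1-t$ for all $v\in A_e$, and therefore $(1-t)N(A_e)\le x_e$. Hence
$$M(A_e)\le(1-t)N(A_e)+tK\le x_e+tK .$$

Taking expectations gives $\mathbb E[M(A_e)]\le2x_e$. By Jensen's inequality, $\mathbb E[f(M(A_e))]\le f(2x_e)\le2f(x_e)$. Summing over the edges shows that some pair $(s^*,r^*)$ gives cost at most $2\cdot OPT$. $\square$

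We return to Budget VPN and compare the cables with the true costs. For non-empty $A\subseteq W$, let $i(A)$ be the smallest index $i\ge0$ with $\sigma_i\ge f(M(A))$.

**Lemma 4.** *For every non-empty $A\subseteq W$:*

*(a) $f(M(A))\le\sigma_i+\delta_i(A)$ for all $0\le i\le L$;*

*(b) $\delta_{i(A)}(A)\le f(M(A))$;*

*(c) $\mathbb E\big[\sum_{j\le i(A)}\sigma_j\big]\le\frac4{\ln4}\,f(M(A))$.*

*Proof.* Write $\beta_A(\lambda)=\sum_{v\in A}\beta_v(\lambda)$.

(a) For $i=L$ we have $f(M(A))\le f(K)\le\sigma_L$. Let $i<L$. Summing $a_v\le\lambda_i\psi_v(a_v)+\beta_v(\lambda_i)$ over $v\in A$ gives $N(A)\le\lambda_i+\beta_A(\lambda_i)$. Since $f(\lambda)/\lambda$ is non-increasing,
$$f(M(A))\le\frac{f(\lambda_i)}{\lambda_i}\big(\lambda_i+\beta_A(\lambda_i)\big)=\sigma_i+\delta_i(A).$$

(b) Let $i=i(A)$. The claim is trivial for $i=L$. Otherwise $f(M(A))\le\sigma_i<f(K)$, so $M(A)=N(A)\le\lambda_i$. For $v\in A$ let $a_v$ attain the maximum in $\beta_v(\lambda_i)$, and put $a_v=0$ outside $A$. With $\Psi=\sum_v\psi_v(a_v)$ we have $\beta_A(\lambda_i)=a(A)-\lambda_i\Psi$. There are two cases.

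1. If $\Psi\le1$, then $a\in\mathcal A$, and so $\beta_A(\lambda_i)\le a(A)\le N(A)$.
2. If $\Psi>1$, then $a/\Psi\in\mathcal A$ by convexity. Thus $a(A)\le\Psi N(A)\le\Psi\lambda_i$, and so $\beta_A(\lambda_i)\le0$.

In both cases $\delta_i(A)\le N(A)f(\lambda_i)/\lambda_i\le f(N(A))$.

(c) The sum is at most $\frac43\sigma_{i(A)}$. Since $f(M(A))\ge f(\nu)$, property (O1) gives $\mathbb E[\sigma_{i(A)}]=\frac3{\ln4}f(M(A))$. $\square$

From now on, $h$ is the hub given by Lemma 3. Let $\mathrm{St}_j$ be the minimum cost of a tree spanning $Y_j\cup\{h\}$, and put $Z=\sum_{j=0}^L\sigma_j\mathrm{St}_j$.

**Lemma 5.** *We have*
$$\mathbb E\Big[\sum_{j=1}^L\sum_{v\in W}w_j(v)\,d(v,X_j)\Big]\ \le\ \mathbb E[Z]\ \le\ 9.78\cdot OPT .$$

*Proof.* For the first inequality, fix $U$ and $j$. Terminals with $p_j(v)=1$ contribute nothing, and all others have $w_j(v)=\sigma_jp_j(v)/2$. Let $d_v=d(v,(Y_j\setminus\{v\})\cup\{h\})$. Then $d(v,X_j)\le d_v$, and $d_v$ is independent of the event $v\in Y_j$. Therefore
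$$\mathbb E\Big[\sum_vw_j(v)\,d(v,X_j)\Big]\le\frac{\sigma_j}2\,\mathbb E\Big[\sum_{v\in Y_j}d_v\Big].$$
Take a minimum spanning tree of $Y_j\cup\{h\}$ in the metric $d$, and root it at $h$. The parent edge of $v\in Y_j$ has length at least $d_v$, and the tree costs at most $2\,\mathrm{St}_j$. So the right-hand side is at most $\sigma_j\mathbb E[\mathrm{St}_j]$. Sum over $j$ and average over $U$.

For the second inequality, let $Q^*_v$ and $A^*_e$ be the paths and sets of the hub solution from Lemma 3. The paths $Q_v^*$ with $v\in Y_j$ connect $Y_j$ to $h$. For fixed $U$ and $j\ge1$, their union contains $e$ with probability at most $2w_j(A_e^*)/\sigma_j$. We use this bound for $j>i(A^*_e)$ and the bound 1 for the other indices. An edge with $A_e^*\ne\emptyset$ then contributes at most
$$c_e\Big(\sum_{j\le i(A_e^*)}\sigma_j+2\,\delta_{i(A_e^*)}(A_e^*)\Big).$$
By Lemma 4(b),(c), the average of this over $U$ is at most $(\frac4{\ln4}+2)\,c_ef(M(A^*_e))$. Since $\frac4{\ln4}+2<4.89$, the claim follows from Lemma 3. $\square$

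It remains to bound the cost of the solution that the algorithm builds for the hub $h$. For an edge $e$ used by this solution, let $k(e)$ be the largest $i$ with $e\in E_i$. By Lemma 4(a),
$$f(M(A_e))\le\sigma_{k(e)}+\delta_{k(e)}(A_e).$$
If $v\in A_e$, then the walk of $v$ traverses $e$ with some label $i\le k(e)$, and $\delta_{k(e)}(v)\le\delta_i(v)=\sum_{j>i}w_j(v)$. Let $\ell_j(v)$ be the total length of the steps of this walk with label less than $j$. The cost is then at most
$$\sum_{i=0}^L\sigma_i\,c(E_i)+\sum_{j=1}^L\sum_{v\in W}w_j(v)\,\ell_j(v).$$
By Lemmas 1 and 5, the expectation of this is at most
$$(12.2\cdot1.39+15.1)\cdot\mathbb E[Z]\le314\cdot OPT .$$

The random offsets, here and in Section 4, can be rounded to polynomially many bits. This changes the estimates by a factor arbitrarily close to 1. We have proved the following.

**Theorem 1.** *There is a randomized polynomial time algorithm for Budget VPN that returns a hub solution of expected cost at most $320\cdot OPT$.*

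The theorem extends to several budgets, such as one for the senders and one for the receivers.

**Corollary 1.** *If $\mathcal A$ is the intersection of $q$ load sets of the form allowed in Budget VPN, there is an expected $320q$-approximation algorithm.*

*Proof.* For each terminal take the smallest of its $q$ thresholds and the average of its $q$ functions. By convexity, the resulting load set $\mathcal A'$ satisfies $\mathcal A\subseteq\mathcal A'\subseteq q\mathcal A$. Every solution for $\mathcal A'$ is thus feasible for $\mathcal A$. Since $f(qx)\le qf(x)$, the optimum for $\mathcal A'$ is at most $q\cdot OPT$. $\square$

### 3.1 Uniform Budgets

Call a budget *uniform* if there are positive integers $n_v$ and one function $\psi$ on an interval $[0,b]$ such that $b_v=n_vb$ and $\psi_v(a)=n_v\psi(a/n_v)$. This describes $n_v$ identical users at terminal $v$. Boxes are the case $\psi\equiv0$, and $\psi(a)=a^p$ corresponds to weighted $\ell_p$-balls. For uniform budgets, the guarantees of [3] hold without any loss.

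**Corollary 2.** *Every instance of Budget VPN with a uniform budget has a tree solution of cost at most $2\cdot OPT$. A tree solution of expected cost at most $2\rho_{\rm SSBB}\cdot OPT$ can be computed in polynomial time.*

*Proof.* By Jensen's inequality, a given total load on $A$ uses the least budget when it is split in proportion to the $n_v$. Hence $N(A)=\varphi(\sum_{v\in A}n_v)$, where $\varphi(0)=0$ and
$$\varphi(z)=\max\{a\in[0,bz]:\ z\psi(a/z)\le1\}\qquad(z>0).$$
The function $z\psi(a/z)$ is jointly convex and non-increasing in $z$. So $\varphi$ is concave and non-decreasing, and the same holds for $\hat f(z)=f(\min\{K,\varphi(z)\})$.

Consider SSBB with demands $n_v$, cost function $\hat f$ and root $h$. A hub solution at $h$ gives an SSBB solution of at most the same cost. Conversely, an SSBB solution supported on a tree gives a tree solution of the VPN instance of at most the same cost. Both statements follow from Lemma 3, by trying every sender as the root. $\square$

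## 4 Routing to Nested Sets

This section proves Lemma 1. We build a base tree and add links to it. Each walk then alternates between climbing the tree and following a link.

**The base tree.** For $u\in X_0$ let $\mathrm{lev}(u)$ be the largest $j$ with $u\in X_j$. Fix $0\le i\le L$. Form a complete graph on $V(T_i)\setminus X_{i+1}$ together with an extra root. Edges between vertices have length $d(u,u')$, and the edge from $u$ to the root has length $d(u,X_{i+1})$. Since $T_i$ contains $h\in X_{i+1}$, this graph has a spanning tree of cost at most $c(T_i)$. Let $F_i$ be the spanning tree obtained from [17] with $\alpha=9$.

We join the trees $F_i$ into one rooted tree $F$. Its *nodes* of *level* $i\le L$ are the pairs $(u,i)$ with $u\in V(T_i)\setminus X_{i+1}$, and its root is $(h,L+1)$. If the parent of $u$ in $F_i$ is a vertex $u'$, then the parent of $(u,i)$ is $(u',i)$. Otherwise its parent is $(u',\mathrm{lev}(u'))$, where $u'$ is a vertex of $X_{i+1}$ nearest to $u$. This node exists, because $T_j$ contains $X_j\setminus X_{j+1}$. Levels never decrease on the way to the root.

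We apply $d$ to nodes through their vertices. For a non-root node $z$, let $\mathrm{len}(z)$ be the distance to its parent. Let $g(z)$ be the length of the path in $F$ from $z$ to its first ancestor of higher level. By the choice of $F_i$,
$$\sum_{z\text{ of level }i}\mathrm{len}(z)\le\tfrac54\,c(T_i),\qquad g(z)\le9\,d(z,X_{i+1})\ \text{ for $z$ of level $i$}.\tag{1}$$
For each node of level $i\le L$, we put a shortest path to its parent into $E_i$.

**Marks and links.** Draw $U'$ and $\xi$ independently and uniformly from $[0,1)$. Let $c_{\min}$ be the smallest edge cost. The *radii* are the numbers $c_{\min}12^{m+U'}$ for $m=0,1,\dots$, up to the first one that is at least $\frac{11}5$ times the diameter of $G$. There are polynomially many.

Fix a level $k\le L$ and a radius $\Delta$, and consider only nodes of level at least $k$. A non-root node $z$ of level $i$ is *$(k,\Delta)$-eligible* if
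$$g(z)>\Delta/4^{\,i-k+2}.$$
The *height* of a node is the sum of $\mathrm{len}(z')$ over the eligible nodes $z'$ on its path to the root, the node itself included. A non-root node $z$ is *$(k,\Delta)$-marked* if the interval
$$\big(\text{height of the parent of }z,\ \text{height of }z\,\big]$$
contains a point of the grid $(\xi+\mathbb Z)\,\Delta/3$. Only eligible nodes can be marked. For fixed $\Delta$, an eligible node is marked with probability at most $3\,\mathrm{len}(z)/\Delta$.

Suppose that $z$ is $(k,\Delta)$-marked, has level $i$, and satisfies $d(z,X_{i+1})\le\Delta$. Let $j$ be the largest index with $d(z,X_j)\le\Delta$, and let $u$ be a vertex of $X_j$ nearest to $z$. Then $j>i$ and $\mathrm{lev}(u)=j$. We create a *$(k,\Delta)$-link* from $z$ to the node $(u,j)$ and put a shortest path between them into $E_k$. The link has length at most $\Delta$. It is bought at the price $\sigma_k$, which may be far below $\sigma_i$.

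**The walks.** The walk of $v\in X_0$ starts at the node $(v,\mathrm{lev}(v))$. It has one *phase* for each radius, in increasing order, and stops when it reaches the root. In the phase with radius $\Delta$, let $k$ be the level of the node at which the phase starts.

1. Climb in $F$ to the first node that is $(k,\Delta)$-marked or is the root. This may be the starting node. Label the steps from a node to its parent with the level of that node.
2. If the node reached has a $(k,\Delta)$-link, follow it and label these steps $k$.

A step with label $i$ uses an edge of $E_i$, as required. The level of the current node never decreases, and all labels in a phase are at least the level at which it starts.

**Claim 1.** *The climb in a phase with radius $\Delta$ has length at most $\frac5{12}\Delta$.*

*Proof.* Suppose that the climb leads from $z_0$ to $z$. No node before $z$ is marked, so the interval $(\text{height of }z,\ \text{height of }z_0]$ contains no grid point. The eligible nodes therefore contribute at most $\Delta/3$.

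Now fix a level $i\ge k$, and let $z'$ be the first non-eligible node of level $i$ on the climb, if there is one. The nodes of level $i$ from $z'$ onwards contribute at most $g(z')\le\Delta/4^{i-k+2}$. Summing over $i$, the non-eligible nodes contribute at most $\Delta/12$. $\square$

**Claim 2.** *Every walk reaches $h$, and part (b) of Lemma 1 holds.*

*Proof.* By Claim 1, the phase with radius $\Delta$ has length at most $\frac{17}{12}\Delta$. The radii grow by a factor of 12. Hence the walk has length at most $\frac{17}{11}\Delta$ at the end of this phase, and at most $\frac{17}{132}\Delta$ at its start. The node $z$ at which the climb ends thus satisfies
$$d(v,z)\le\tfrac{17}{132}\Delta+\tfrac5{12}\Delta=\tfrac6{11}\Delta .$$

Fix $j\le L+1$, and suppose that $\Delta\ge\frac{11}5d(v,X_j)$. Then $d(z,X_j)\le\Delta$. Either $z$ already has level at least $j$, or it has a link to such a node. So the phase ends at level at least $j$, and no later step has a label less than $j$. For $j=L+1$ this shows that the walk reaches $h$.

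If $v\in X_j$, the walk has no label less than $j$ at all. Otherwise $d(v,X_j)\ge c_{\min}$, and (O1) applies to the first radius $\Delta^*\ge\frac{11}5d(v,X_j)$. The steps with label less than $j$ have total length at most $\frac{17}{11}\Delta^*$, and
$$\mathbb E\big[\tfrac{17}{11}\Delta^*\big]=\frac{17}{11}\cdot\frac{11}{\ln12}\cdot\frac{11}5\,d(v,X_j)\le15.1\cdot d(v,X_j).\qquad\square$$

**Claim 3.** *Part (a) of Lemma 1 holds.*

*Proof.* Fix a node $z$ of level $i\le L$ and a level $k=i-t$ with $0\le t\le i$. A $(k,\Delta)$-link can leave $z$ only if $d(z,X_{i+1})\le\Delta$ and $z$ is eligible. By (1), this requires
$$g(z)/9\le\Delta<4^{t+2}g(z).$$
By (O2), the expected number of radii in this range is at most
$$\log_{12}(144\cdot4^t)=2+t\log_{12}4 .$$
For each of them, the link is created with probability at most $3\,\mathrm{len}(z)/\Delta$ over the choice of $\xi$, and it costs at most $\sigma_k\Delta=4^{-t}\sigma_i\Delta$. The expected cost of all links leaving $z$ is therefore at most
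$$3\,\sigma_i\,\mathrm{len}(z)\sum_{t\ge0}4^{-t}(2+t\log_{12}4)=\Big(8+\tfrac43\log_{12}4\Big)\sigma_i\,\mathrm{len}(z)\le8.75\,\sigma_i\,\mathrm{len}(z).$$
The path from $z$ to its parent adds $\sigma_i\,\mathrm{len}(z)$. Summing over all nodes and using (1),
$$\mathbb E\Big[\sum_i\sigma_i\,c(E_i)\Big]\le9.75\cdot\tfrac54\sum_i\sigma_i\,c(T_i)\le12.2\sum_i\sigma_i\,c(T_i).\qquad\square$$

This completes the proof of Lemma 1, and with it that of Theorem 1.

Two walks that meet in different phases may separate again, which is why the output need not be a tree. Whether every budget admits a tree solution of cost $O(OPT)$ remains open.
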